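# Error Rates for the Proximity Operator in Hybrid TV-Wavelet Regularization, with Application to Staircasing and Ringing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) and wavelet $L_1$ penalties are often added in the belief that each suppresses the artifacts of the other. We prove a quantitative form of this for denoising, with isotropic TV and Daubechies wavelets having at least three vanishing moments. A piecewise $C^3$ scene, blurred at scale $1/m$, is observed in Gaussian white noise of level $1/m$. Suppose first that its edges are parallel to the axes of an $m\times m$ grid. Up to logarithms, suitable weights then give mean square error at most $m^{-9/8}$ and recover the gradient in $L_1$ with error at most $m^{-1/16}$. In the worst case, no fixed weights improve the first exponent. Curved edges are covered, with slightly smaller exponents, when the grid is polynomially finer than the blur. In contrast, on one fixed scene and for every deterministic weight, the mean square error is at least $m^{-12/11}$ for TV alone and $m^{-1}$ for wavelets alone, up to logarithms. Neither recovers the gradient of that scene at any polynomial rate.

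**AMS subject classifications:** 62G08, 65K10, 68U10

**Key words:** Total variation (TV), wavelet, proximity operator, staircasing, ringing.

## 1. Introduction

A basic task in image restoration is to recover an $n\times n$ image $f$ from data

$$g=f+\xi,$$

where $\xi$ has independent standard Gaussian entries. The hybrid estimate of $f$ is

$$u=\arg\min_v \tfrac12\|v-g\|^2+R(v),\qquad R(v)=\lambda\,\mathrm{TV}(v)+\mu\|Wv\|_1, \tag{1.1}$$

where $W$ is an orthonormal wavelet transform. Lustig *et al.* [11] used this regulariser for MR imaging, and Fang, Huo & Wen [9] gave a convergent dual algorithm for the proximity operator (1.1). The motivation in Ref. [9] is that TV alone turns shading into staircases (cf. [13]), wavelets alone ring at edges, and the sum should reduce both defects. Needell & Ward [12] also note the practical advantage of the sum. It is not automatic, since for several other structures a sum of norms does no better than the best summand [14].

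Known error bounds do not explain this advantage. On classes of bounded variation, TV denoising and wavelet thresholding attain the same minimax rate up to logarithms [10,16]. So does TV minimization under wavelet constraints [8], as del Álamo *et al.* [5] proved. Chatterjee & Goswami [3] and Zhang [17] obtained faster rates for anisotropic TV, but for images constant on rectangles, which have no shading.

In this article we compare (1.1) with its two special cases on piecewise smooth images. Staircases and ringing can have small amplitude while carrying as much variation as the image itself. We therefore measure them by the *gradient error* $\mathrm{TV}(u-f)/m$, alongside the *mean square error* $\|u-f\|^2/m^2$. Here $1/m$ is both the blur width and the noise level in continuum units. In Case I the edges are axis-parallel and $n=m$. In Case II they may be curved and $m^{3/2}\le n\le m^3$. For wavelets with $q\ge3$ vanishing moments we prove the following bounds, in which constants and logarithms are omitted.

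| Method | Mean square error | Gradient error |
|---|---|---|
| Wavelets alone, any $\mu$, sawtooth scene | $\ge m^{-1}$ | $\ge 1$ |
| TV alone, any $\lambda$, sawtooth scene | $\ge m^{-12/11}$ | $\ge 1$ |
| Hybrid, Case I, every scene | $\le m^{-9/8}$ | $\le m^{-1/16}$ |
| Hybrid, Case II, every scene | $\le m^{-1-q/(8q+3)}$ | $\le m^{-(q-1)/(16q+6)}$ |

The weights are deterministic, and they may depend on the scene in the first two rows. We also show that $9/8$ is the best worst-case exponent of (1.1) in Case I.

The gain comes from a large $\lambda$ and a *vanishing* $\mu$. A large TV weight forces the error to be elongated along the level lines of $f$, and elongated errors are expensive in a wavelet basis. A threshold far below the noise level then removes them, and it is too small to cause much ringing.

The main tool is a bound on white noise in terms of variation along a curved direction field. For coordinate directions, the closest result is Zhang's directional fluctuation bound [17, Theorem 2.2]. Our use of a dual field follows the source-condition method of Burger & Osher [1]. The paired perturbations in our lower bounds are in the spirit of arguments for random minimal surfaces [6].

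Section 2 proves an error estimate for arbitrary images, and Section 3 applies it to piecewise smooth ones. The lower bounds are in Section 4, and Section 5 concludes.

## 2. Error Estimate for Hybrid TV and $L_1$ Regularized Problems

Let $n$ be a power of two and $L=\log n$. We write $X$ for the real functions on the periodic grid $(\mathbb Z/n\mathbb Z)^2$, with Euclidean norm $\|\cdot\|$, and $Y=X\times X$. The gradient has components $\nabla_kv(x)=v(x+e_k)-v(x)$, and $\mathrm{TV}(v)=\sum_x|\nabla v(x)|$, where $|\cdot|$ is Euclidean length. Constants $C,c>0$ never depend on the resolution or the weights. The abbreviation *w.h.p.* means with probability tending to one as $n\to\infty$, uniformly in all deterministic parameters.

Let $W$ be the periodized separable Daubechies transform of full depth, with the same scale in both variables and $q\ge3$ vanishing moments. We use the following standard properties of its rows $\psi_i$ [4,15].

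- Each $\psi_i$ has a dyadic scale $w_i\le n$ and is supported in a square of side at most $Cw_i$. The squares of one scale have bounded overlap.
- We have $|\psi_i|\le C/w_i$ and $|\nabla\psi_i|\le C/w_i^2$.
- One row is constant. Apart from $O(1)$ coarsest rows, each annihilates polynomials of degree less than $q$ on its square.

With the Poincaré inequality, these give

$$\mathrm{TV}(v)\le C\|Wv\|_1,\qquad \sum_{w_i=w}|(Wv)_i|\le C\min\{\mathrm{TV}(v),\|v\|_1/w\}, \tag{2.1}$$

where the constant row is omitted in the bound by $\mathrm{TV}(v)$.

We always write $h=u-f$ and $c_i=(Wf)_i$. Optimality in (1.1) gives

$$\xi-h\in\partial R(u),\qquad \|h\|^2+R(u)-R(f)\le\langle\xi,h\rangle. \tag{2.2}$$

**Definition 2.1.** A *dual field* is a deterministic $z\in Y$ with $|z(x)|\le1$ everywhere. Its *excess* and *tangential variation* are

$$E(v)=\mathrm{TV}(v)-\langle z,\nabla v\rangle,\qquad T(v)=\sum_x\big(|\nabla v|^2-(z\cdot\nabla v)^2\big)^{1/2}.$$

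The functional $E$ is nonnegative and sublinear, and $T$ is a seminorm. Factoring the difference of squares and using Cauchy–Schwarz gives

$$T(v)\le \mathrm{TV}(v),\qquad T(v)^2\le2\,\mathrm{TV}(v)E(v). \tag{2.3}$$

**Lemma 2.1.** *Let $z$ be a dual field and $0<\theta\le1$. Put $N=0$ if $z_2\equiv0$, and $N=L^2\theta^{-2}\|\nabla z\|^2$ otherwise. W.h.p., every $v\in X$ satisfies*

$$\langle\xi,v\rangle\le CL^3\Big(\theta^{1/2}\mathrm{TV}(v)+\theta^{-1/2}T(v)+\theta^{-1/2}(1+N)^{1/2}\|v\|\Big).$$

*Proof.* We first construct averages along a unit vector $\tau$. The quantity $\tau\cdot\nabla v(x)$ combines the values at $x,x+e_1,x+e_2$ with coefficients summing to zero. Let the coefficient $a$ of largest modulus belong to $x+o$. Then $|a|\ge2^{-1/2}$ and

$$\tau\cdot\nabla v(x)=a\,\big((I-M)v\big)(x+o),$$

where $M$ is the transition operator of a random walk whose steps lead from $o$ to the other two points. One of $x_1+x_2,-x_1,-x_2$ increases by one at every step. Hence in $\ell\le n$ consecutive times the walk, or its reverse, visits a square of side $w$ at most $2w$ times. Put

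$$A=\frac1\ell\sum_{k<\ell}M^k,\qquad B=\sum_{k<\ell}\Big(1-\frac{k+1}\ell\Big)M^k.$$

Then $I-A=B(I-M)$, and $0\le B\le\ell A$ entrywise. The operator $A$ is doubly stochastic and commutes with $\nabla$. For the dyadic squares $S$ of side $w$ we have $A^T1_S\le2w/\ell$, so

$$\sum_S\big(A^T1_S(x)\big)^2\le 2w/\ell,\qquad \|A^T1_S\|^2\le2w^3/\ell. \tag{2.4}$$

Call a dyadic square $Q$ *good* if some unit vector $\tau_Q$ satisfies $|\tau_Q\cdot z|\le\theta$ on the concentric triple $3Q$. On $3Q$, every $p\in\mathbb R^2$ then satisfies

$$|\tau_Q\cdot p|\le|p-(z\cdot p)z|+\theta|p|\le\big(|p|^2-(z\cdot p)^2\big)^{1/2}+\theta|p|. \tag{2.5}$$

If $z_2\equiv0$, all squares are good. If $Q$ is bad, the oscillation of $z$ on $3Q$ exceeds $\theta$. Effective resistances in a square grid are $O(L)$, so $\theta^2\le CL\sum_{3Q}|\nabla z|^2$. Summing over squares and scales shows that at most $CN$ squares are bad.

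Now expand $\xi=\sum\xi_\chi\chi$ in the orthonormal Haar basis. A nonconstant $\chi$ has modulus $1/w$ on a dyadic square $S$ of side $w$, and $\chi=\nabla^Tp_\chi$ with $|p_\chi|\le1_S$. If $S$ is good, assign $\chi$ to the largest good dyadic square $Q\supset S$ of side $\ell\le w/\theta$. Let $\xi_{w,Q}$ be the sum of the terms of scale $w$ assigned to $Q$. Using the operators for $\tau_Q$ and $\ell$, we have

$$\langle\xi_{w,Q},v\rangle=\langle B^T\xi_{w,Q},(I-M)v\rangle+\langle A^T\xi_{w,Q},v\rangle.$$

By (2.4), the entries of $B^T\xi_{w,Q}$ have variance at most $6\ell/w\le6/\theta$. If $\ell>w/(2\theta)$, write the second term as $\langle\sum\xi_\chi A^Tp_\chi,\nabla v\rangle$. The entries of this field have variance at most $6w/\ell\le12\theta$.

There are polynomially many entries, so w.h.p. each is at most $C\sqrt L$ times its standard deviation. Both terms involve $\nabla v$ only on $3Q$. For each of the $O(L^2)$ pairs $(w,\ell)$ these squares have bounded overlap. By (2.5), the terms considered so far sum to at most

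$$CL^{5/2}\big(\theta^{1/2}\mathrm{TV}(v)+\theta^{-1/2}T(v)\big).$$

What remains is $\langle\rho,v\rangle$. Here $\rho$ collects the constant term, the Haar terms on bad squares, and the $A^T\xi_{w,Q}$ with $\ell\le w/(2\theta)$. In the last case $Q$ is the whole grid or has a bad parent, so there are at most $C(1+N)$ such squares. By independence and (2.4), each contributes at most

$$\sum_{w\ge2\theta\ell}3(\ell/w)^2(2w/\ell)\le C/\theta$$

to $\mathbb E\|\rho\|^2$. Thus $\mathbb E\|\rho\|^2\le C(1+N)/\theta$, and Markov's inequality completes the proof. □

### 2.1. The error estimate

The next theorem allows a wavelet weight far below the noise level.

**Theorem 2.1.** *Let $f\in X$, let $z$ be a dual field, and let $\lambda\ge1$ and $\lambda^{-2/3}\le\theta\le1$. Put*

$$\mathcal D=\lambda E(f)+\lambda^2\|\nabla z\|^2+\lambda+\frac{\mathrm{TV}(f)}{\theta\lambda}.$$

*If $\mu\ge L^7\theta^{1/2}$, then w.h.p.*

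$$\|u-f\|^2+\mu\,\mathrm{TV}(u-f)\le CL^8\mathcal D+C\mu\sum_i\min(\mu,|c_i|). \tag{2.6}$$

*If instead $\mu=0$, $\lambda\ge L^7$ and $\theta=\lambda^{-2/3}$, then w.h.p. $\|u-f\|^2\le CL^8\mathcal D$.*

*Proof.* We estimate the terms in (2.2). First,

$$\mathrm{TV}(u)-\mathrm{TV}(f)=E(u)-E(f)+\langle\nabla^Tz,h\rangle,\qquad\|\nabla^Tz\|\le2\|\nabla z\|.$$

For real $a,d$ we have

$$\mu(|a+d|-|a|)\ge\mu|d|-2\mu\min(|a|,|d|)\ge\mu|d|-\tfrac14d^2-4\mu\min(\mu,|a|),$$

and we apply this to each wavelet coefficient. Next, $T(h)\le T(f)+T(u)$. So (2.3) and Young's inequality give

$$CL^3\theta^{-1/2}T(h)\le\lambda E(f)+\tfrac\lambda2E(u)+CL^6\,\frac{\mathrm{TV}(f)+\mathrm{TV}(h)}{\theta\lambda}.$$

Since $(\theta\lambda)^{-1}\le\theta^{1/2}$ and $(1+N)/\theta\le L^2\mathcal D$, Lemma 2.1 yields

$$\tfrac12\|h\|^2+\tfrac\lambda2E(u)+\mu\|Wh\|_1\le CL^6\theta^{1/2}\mathrm{TV}(h)+CL^8\mathcal D+4\mu\sum_i\min(\mu,|c_i|).$$

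If $\mu\ge L^7\theta^{1/2}$, the first term on the right is absorbed by (2.1), which proves (2.6). If $\mu=0$, insert

$$\mathrm{TV}(h)\le2\,\mathrm{TV}(f)+E(u)+2\|\nabla z\|\|h\|$$

and use $\lambda\ge L^7$ and $\theta^{1/2}=(\theta\lambda)^{-1}$. □

## 3. Piecewise Smooth Image Restoration

**Definition 3.1.** An *edge set* $\Sigma$ in the unit torus $\mathbb T^2$ is a finite union of compact embedded $C^2$ arcs that meet only at endpoints, at nonzero angles. A *scene* $F$ agrees on each component of $\mathbb T^2\setminus\Sigma$ with a function in $C^3(\mathbb T^2)$.

Fix a smooth, radial, nonincreasing probability density $\kappa$ supported in the unit disc, and put $F_m=F*m^2\kappa(m\,\cdot)$. With $P_x$ the pixel of side $1/n$ centred at $x/n$, the image is

$$f(x)=\frac mn\times\big(\text{mean of }F_m\text{ on }P_x\big).$$

Thus $g$ consists of rescaled pixel means of $F_m$ plus white noise of level $1/m$. The blur has width $b=n/m$ pixels. We consider two cases.

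- **Case I:** $n=m$ and every arc is horizontal or vertical. Put $\gamma=1$.
- **Case II:** $m^{3/2}\le n\le m^3$ and the arcs are arbitrary. Put $\gamma=q/(q+1)$.

We use the finer grid in Case II because forward differences misrepresent the length of sharp oblique edges [2]. Constants may now depend on $\kappa$, on $\Sigma$ and on a bound for the $C^3$ norms.

**Lemma 3.1.** *In both cases $\mathrm{TV}(f)\le Cm$. For $m^{-1/2}\le t\le c$ there is a dual field with*

$$E(f)\le Cmt,\qquad \|\nabla z\|^2\le C/t.$$

*For $0<\mu\le1$ we have $\sum_i\min(\mu,|c_i|)\le C\big(m\mu^{2\gamma-1}+\mu^{1/3}m^{2/3}\big)$.*

*Proof.* Write $DF=\nabla F\,dy+\sum_\sigma J_\sigma\,ds$, where $J_\sigma$ is the jump vector on the arc $\sigma$, and let $V$ be the total mass of $|DF|$. Extend each $J_\sigma$ to a Lipschitz field on $\mathbb T^2$.

Put $\Psi(p)=p/(|p|^2+t^2)^{1/2}$, so that $|p|-p\cdot\Psi(p)\le t$. For $G\in C^3(\mathbb T^2)$, integration by parts gives

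$$\int|\nabla(\Psi(\nabla G))|^2\le\sum_{j,k}\int\frac{(\partial_j\partial_kG)^2}{(\partial_kG)^2+t^2}=-\frac1t\sum_{j,k}\int\arctan\Big(\frac{\partial_kG}t\Big)\partial_j^2\partial_kG\le\frac Ct.$$

Remove end pieces of length $Ct$ from the arcs. By the angle condition, the shortened arcs $\sigma'$ are more than $2t$ apart. Define

$$Z=\min\{1,(\mathrm{dist}(\cdot,\Sigma)/t-1)_+\}\,\Psi(\nabla F)+\sum_\sigma\big(1-\mathrm{dist}(\cdot,\sigma')/t\big)_+\Psi(J_\sigma).$$

At most one term is nonzero at each point, and the $2t$-neighbourhood of $\Sigma$ has area $O(t)$. Hence

$$|Z|\le1,\qquad|\nabla Z|\le C/t,\qquad\int|\nabla Z|^2\le C/t,\qquad\int Z\cdot dDF\ge V-Ct.$$

Let $z(x)$ be the mean of $Z$ on $P_x$. Jensen's inequality gives $\|\nabla z\|^2\le C/t$.

We have $\nabla_kf(x)=m\int\omega_{k,x}\,dD_kF$, where the $\omega_{k,x}\ge0$ sum to one over $x$ and are supported within $C/m$ of $x/n$. This gives $\mathrm{TV}(f)\le Cm$. It also gives $\langle z,\nabla f\rangle\ge m(V-Ct)$, because

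$$\Big|\sum_xz_k(x)\omega_{k,x}-Z_k\Big|\le \frac{C}{tm}\le Ct.$$

The excess bound therefore follows once we show $\mathrm{TV}(f)\le mV+C\sqrt m$. The Hessian of $F_m$ is $O(m^2)$ within $C/m$ of $\Sigma$ and $O(1)$ elsewhere. In Case II, replacing each $\nabla f(x)$ by $m\int_{P_x}\nabla F_m$ thus changes the total by $O(m^2/n)=O(\sqrt m)$. In Case I, the same replacement shows that pixels farther than $C/m$ from $\Sigma$ contribute at most $m\int|\nabla F|\,dy+C$. On the other pixels use $|\nabla f|\le|\nabla_1f|+|\nabla_2f|$. They contribute at most $m\sum_\sigma\int_\sigma|J_\sigma|\,ds+C$, since each jump vector is parallel to an axis.

For the last assertion, consider first wavelets of scale $w$ supported at least $Cb$ pixels from the edges. There are $O(n^2/w^2)$ of them, and Taylor's formula gives $|c_i|\le Cm(w/n)^3$. They contribute at most

$$C\sum_w\min(\mu n^2/w^2,\,mw/n)\le C\mu^{1/3}m^{2/3}.$$

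The remaining wavelets with $w\ge b$ number $O(n/w)$ per scale. Together with the coarsest rows they contribute $O(\mu m)$. Scales $w<b$ occur only in Case II. Each has $O(mb^2/w^2)$ remaining wavelets, with $|c_i|\le C(w/b)^{q+1}$, because derivatives of $F_m$ of order $q$ are $O(m^q)$. They contribute $O(m\mu^{(q-1)/(q+1)})$. □

We can now prove the main result. Its weights do not depend on the scene.

**Theorem 3.1.** *In Case I or II, let*

$$\theta=m^{-1/(5\gamma+3)},\qquad\lambda=\theta^{-1-\gamma},\qquad\mu=L^7\theta^{1/2}.$$

*For every scene allowed in that case, w.h.p.*

$$\frac{\|u-f\|^2}{m^2}\le CL^{14}\,\frac{\theta^\gamma}m,\qquad\frac{\mathrm{TV}(u-f)}m\le CL^7\theta^{\gamma-1/2}.$$

*In Case I the weights are $\lambda=m^{1/4}$ and $\mu=L^7m^{-1/16}$, and the bounds are $CL^{14}m^{-9/8}$ and $CL^7m^{-1/16}$.*

*Proof.* Take $t=(\lambda/m)^{1/2}$ in Lemma 3.1. Then

$$\mathcal D\le C\big(\lambda^{3/2}m^{1/2}+m/(\theta\lambda)\big),$$

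and both terms equal $m\theta^\gamma$. The last term of (2.6) is at most $CL^{14}m\theta^\gamma$. Since $\gamma\ge1/2$ we have $\theta\ge\lambda^{-2/3}$, so Theorem 2.1 applies. □

For TV alone, the same argument with $\lambda=m^{3/11}$ and $\theta=\lambda^{-2/3}$ gives $\|u-f\|^2\le CL^8m^{10/11}$. For wavelets alone, Lemma 3.1 gives $\sum\min(1,c_i^2)\le Cm$. Universal soft thresholding has risk at most $CL(1+\sum\min(1,c_i^2))$ [7], which is $O(Lm)$. We show next that neither exponent can be improved.

## 4. Comparison Results

We use the *sawtooth* $F(y)=y_1$ and the *square wave* $F(y)=\operatorname{sign}y_1$, both defined for $|y_1|<1/2$ and extended periodically. Their edge set is $\{y_1=0\}\cup\{y_1=1/2\}$. For the sawtooth, $f(x)=sx_1$ when $|x_1|\le n/2-2b$, where $s=m/n^2$.

### 4.1. Wavelet regularization

Both scenes jump downwards at $y_1=1/2$. For $4b\le r\le n/8$, define the periodic field $p^r(x)=-(1-|x_1-n/2|/r)_+e_1$. Then

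$$\langle p^r,\nabla f\rangle\ge cm,\qquad|\langle p^r,\nabla\psi_i\rangle|\le C\min(w_i/r,\,r/w_i). \tag{4.1}$$

The last bound follows by summation by parts if $w_i\le r$, and from the bound on $\nabla\psi_i$ otherwise.

**Theorem 4.1.** *For the sawtooth in either case, with $\lambda=0$ and any $\mu\ge0$, w.h.p.*

$$\|u-f\|^2\ge cm,\qquad \mathrm{TV}(u-f)\ge cm.$$

*Proof.* Expand $f$ in (4.1) with $r=4b$. By (2.1), scales outside $[b/C_1,C_1b]$ contribute at most $Cm/C_1$. Fix $C_1$ large, and let $\mathcal I$ consist of the remaining indices with $\langle p^r,\nabla\psi_i\rangle\ne0$. Then $|\mathcal I|\le Cm$, $|c_i|\le C$ on $\mathcal I$, and $\sum_{\mathcal I}|c_i|\ge cm$.

Independently for each $i\in\mathcal I$, the noise reverses the sign of $c_i$ with probability at least $c$. Soft thresholding then has error at least $|c_i|$. Hence w.h.p. $\sum_{\mathcal I}|(Wh)_i|\ge cm$. Only $O(1)$ scales occur, so the claims follow from Cauchy–Schwarz and (2.1). □

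### 4.2. Two auxiliary lemmas

**Lemma 4.1.** *Let $f^*\in X$, and let $z$ be a dual field with $z_2\equiv0$. Suppose that $E(f^*)=0$, $\mathrm{TV}(f^*)\le Cm$ and $\|\nabla^Tz\|\le Cm^{1/4}$. Put $H(v)=\|v\|^2+\lambda E(f^*+v)$. If $\lambda\ge L^7$ and $\lambda^{-2/3}\le\theta\le1$, then w.h.p. every $v\in X$ satisfies*

$$\mathrm{TV}(f^*+v)\le C\big(m+L^{-7}H(v)\big), \tag{4.2}$$

$$\langle\xi,v\rangle\le\tfrac14H(v)+CL^3\theta^{1/2}\mathrm{TV}(v)+CL^6\,\frac{\mathrm{TV}(f^*+v)+\lambda}{\theta\lambda}, \tag{4.3}$$

$$\langle\xi,v\rangle\le\tfrac12H(v)+CL^6(m\theta^{1/2}+\theta^{-1}). \tag{4.4}$$

*Proof.* The identity $\mathrm{TV}(f^*+v)=E(f^*+v)+\mathrm{TV}(f^*)+\langle\nabla^Tz,v\rangle$ gives (4.2). Since $T(f^*)=0$, Lemma 2.1 with $N=0$, (2.3) and Young's inequality give (4.3). Inserting (4.2) into (4.3) gives (4.4). □

The second lemma says that noise survives in directions along which the regulariser is nearly affine.

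**Lemma 4.2.** *Suppose that $u=\mathrm{prox}_{\mathcal R}(f^*+\xi)$, with $\mathcal R$ sublinear and $\mathcal R,f^*$ deterministic. Let $\zeta$ be the orthogonal projection of $\xi$ onto a deterministic subspace of dimension $K\to\infty$. Let $u'$ be the solution for the noise $\xi'=\xi-2\zeta$. Put*

$$\pi=f^*+\xi-u,\qquad\pi'=f^*+\xi'-u',\qquad u_\varepsilon=(1-\varepsilon)u+\varepsilon f^*,$$

$$\Delta=\mathcal R(u_\varepsilon+d)+\mathcal R(u_\varepsilon-d)-2(1-\varepsilon)\mathcal R(u)-\varepsilon\langle\pi+\pi',f^*\rangle.$$

*Fix $0<c_0\le1/20$. Assume that w.h.p., if $\|h\|\le c_0\sqrt K$, there are $d\in X$ and $\varepsilon\in[0,1]$ with $\|d-\zeta\|\le\sqrt K/2$ and $\Delta\le K/2$. Then w.h.p. $\|h\|\ge c_0\sqrt K/2$.*

*Proof.* By sublinearity, $\langle\pi,\cdot\rangle\le\mathcal R$ with equality at $u$, and likewise for $\pi'$ at $u'$. Put $\delta=\pi-\pi'=2\zeta-(u-u')$, so that $\langle\delta,u'\rangle\le0$. Bounding the first two terms of $\Delta$ by means of $\pi$ and $\pi'$ respectively gives

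$$\Delta\ge\langle\delta,d\rangle-(1-\varepsilon)\langle\delta,u\rangle\ge\langle\delta,d\rangle-\|\delta\|\|u-u'\|.$$

W.h.p. $\|\zeta\|^2=(1+o(1))K$. If both $u$ and $u'$ were within $c_0\sqrt K$ of $f$, the right side would be at least $(0.85-0.21-o(1))K$, contradicting $\Delta\le K/2$.

Since $\xi'$ has the same law as $\xi$, we get $\mathbb P(\|h\|>c_0\sqrt K)\ge1/2-o(1)$. The map $\xi\mapsto\|h\|$ is 1-Lipschitz, so Gaussian concentration completes the proof. □

To bound $\Delta$, we differentiate $|a+tk|$ twice in $t$ and obtain

$$|a+k|+|a-k|-2|a|\le\frac{8(a_1k_2-a_2k_1)^2}{|a|^3}\qquad(a,k\in\mathbb R^2,\ a\neq0,\ |k|\le|a|/2). \tag{4.5}$$

A *tent of length $\ell$* will mean a function $(1-2|x_2-a|/\ell)_+$ supported on one line $x_1=\text{const}$.

### 4.3. TV regularization

**Theorem 4.2.** *For the sawtooth in either case, with $\mu=0$ and any deterministic $\lambda\ge0$, w.h.p.*

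$$\|u-f\|^2\ge cL^{-19}m^{10/11},\qquad\mathrm{TV}(u-f)\ge cL^{-12}m.$$

*Proof.* The case $\lambda=0$ is contained in Theorem 4.1, so let $\lambda>0$.

*Step 1: the noiseless solution.* The image is odd in $x_1$. Since $\nabla_1f$ equals $s$ minus a unimodal bump, $f$ has one rising and one falling run per period. Let $a\ge0$ be minimal with $\sum_{x_1}(f-a)_+\le2\lambda$, and let $f^*$ be $f$ truncated to $[-a,a]$.

There is a dual field $z=(z_1,0)$ with

$$\lambda\nabla^Tz=f-f^*,\qquad E(f^*)=0.$$

Indeed, if $a>0$, take $z_1=1$ on the rising part of $f^*$ and $z_1=-1$ on its falling part, and sum the equation across the plateaus. If $a=0$, then $f^*=0$ and the partial sums of $f$ lie in an interval of length at most $2\lambda$.

For $\lambda\ge1$ the truncated parts have width $r$ with $sr^2\asymp\min(\lambda,m)$, and $r$ is monotone in $\lambda$. Consequently

$$\|f-f^*\|^2\asymp\min(\lambda,m)^{3/2}m^{1/2}\quad(\lambda\ge1),\qquad\mathrm{TV}(f-f^*)\le C\sqrt{(1+\lambda)m}. \tag{4.6}$$

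If $\lambda=o(m)$, then $\nabla f^*=se_1$ and $z=e_1$ on $|x_1|\le n/4$.

Completing the square shows that $u=\mathrm{prox}_{\lambda E}(f^*+\xi)$. With $v=u-f^*$, optimality gives $H(v)\le\langle\xi,v\rangle$. For $\lambda\ge L^7$, Lemma 4.1 applies by (4.6) and gives w.h.p.

$$H(v)\le\langle\xi,v\rangle\le CL^6(m\theta^{1/2}+\theta^{-1}),\qquad\mathrm{TV}(u)\le Cm, \tag{4.7}$$

for any chosen $\theta\in[\lambda^{-2/3},1]$. For the last bound use $\theta=1$ and (4.2).

Put $\lambda_0=L^4m^{3/11}$. If $\lambda\ge\lambda_0$, taking $\theta=\lambda_0^{-2/3}$ shows that $\|v\|=o(\|f-f^*\|)$. The first claim follows in this range.

*Step 2: a subspace of noise.* For $\lambda<\lambda_0$ we apply Lemma 4.2 with $\mathcal R=\lambda E$ and $c_0=1/20$. Fix a nonzero smooth $\phi$ supported in $(0,1)$. Take the span of those functions $\phi(x_1/w-j)\phi(x_2/\ell-k)$, $j,k\in\mathbb Z$, that are supported in $[-n/8,n/8]\times[0,n]$.

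Its dimension is $K\asymp n^2/(w\ell)$. We choose $w,\ell$ by prescribing $\alpha=w/\ell$ and the order of $K$. In both choices below, $w\to\infty$ and $\ell=o(n)$.

The projection $\zeta$ is a smooth function of $(x_1,x_2)$, which we extend by zero to all real $x_1$. By the Gaussian tail bound, w.h.p.

$$|\partial_1^j\partial_2^k\zeta|\le\eta\,s\,w^{1-j}\ell^{-k}\quad(j+k\le2),\qquad\eta=\frac{CK}m\sqrt{L/\alpha}.$$

In Steps 3 and 4 we assume that $\|h\|\le c_0\sqrt K$.

*Step 3: the range $\lambda\le L^7$.* Take $\alpha=L^{-17}$, $K\asymp mL^{-26}$ and $\varepsilon=0$, so that $\eta\le CL^{-17}$. Put $\omega=\nabla_1\zeta/s$ and $d=\zeta+\omega h$. Then $\|d-\zeta\|\le\eta\|h\|$. The product rule gives $\nabla d=\omega\nabla u+\rho$, where

$$\rho(x)=\nabla_2\zeta(x)\,e_2+\sum_kh(x+e_k)\nabla_k\omega(x)\,e_k.$$

Since $|\omega|\le1$,

$$\Delta\le2\lambda\sum_x|\rho(x)|\le C\lambda\big(m\eta\alpha+\eta(n/w)\|h\|\big)\le CK/L.$$

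Lemma 4.2 gives $\|h\|^2\ge cmL^{-26}$.

*Step 4: the range $L^7\le\lambda<\lambda_0$.* Take

$$\alpha=\lambda^{-2/3}L^{-9},\qquad K\asymp m\lambda^{-1/3}L^{-17},\qquad\varepsilon=L^{-24},$$

so that $\eta\le CL^{-12}$. By (4.7), $\lambda E(u)$ and $\langle\xi,v\rangle$ are at most

$$\Gamma=CL^6m\lambda^{-1/3}\le CL^{23}K.$$

Also $-\langle\pi,f^*\rangle=\langle\xi,v\rangle-H(v)\le\Gamma$, and w.h.p. the same bound holds for $\pi'$.

We now let the perturbation follow the level lines of $u$, by setting

$$d(x)=\zeta(u(x)/s,\,x_2).$$

Except at the $O(nb)$ pixels near the jump, $|d-\zeta|\le\eta|h|$. Those pixels contribute $O(LK/m)$ to $\|d-\zeta\|^2$. Hence $\|d-\zeta\|=o(\sqrt K)$. The mean value theorem gives

$$\nabla d=k+\rho e_2,\qquad k=(a_1\nabla_1u,\,a_2\nabla_2u),\qquad|a_j|\le\eta,\qquad|\rho|\le s\eta\alpha,$$

where $\rho(x)=0$ unless $|u(x)|\le sn/8$.

At each pixel, $\beta(p)=|p|-z\cdot p$ is sublinear, so

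$$\beta(\nabla u_\varepsilon\pm\nabla d)\le\beta((1-\varepsilon)\nabla u\pm k)+\beta(\varepsilon\nabla f^*\pm\rho e_2).$$

Since $z_2=0$, we have $p_2^2\le2|p|\beta(p)$. By (4.5), the first terms for the two signs sum to at most $(2(1-\varepsilon)+C\eta^2)\beta(\nabla u)$.

The second term is at most $\rho^2/(2\varepsilon s)$ on $|x_1|\le n/4$, and at most $|\rho|$ elsewhere. In the latter region, $\rho\ne0$ requires that $|h|\ge sn/8$ or that $x$ is near the jump. There are $O(n^2/m)$ such pixels. Altogether,

$$\Delta\le C\big(\eta^2\Gamma+\varepsilon\Gamma+\lambda m\eta^2\alpha^2/\varepsilon+\lambda\eta\alpha\big)\le CK/L.$$

Lemma 4.2 gives $\|h\|^2\ge cK\ge cL^{-19}m^{10/11}$, which completes the first claim.

*Step 5: the gradient error.* Suppose that $\lambda\le mL^{-16}$, and put $\Lambda=\max(\lambda,L^{11})$. The vector $v=u-f^*$ maximises

$$\Phi(v)=\langle\xi,v\rangle-\tfrac12\|v\|^2-\lambda E(f^*+v).$$

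Fill the strip $|x_1|\le n/8$ with $\asymp n^2/\ell$ disjoint tents $\phi_j$ of length $\ell=C_1\Lambda^{2/3}$. Put $v_0=\frac s4\sum_j\operatorname{sign}\langle\xi,\phi_j\rangle\,\phi_j$. On $|x_1|\le n/4$ we have $\nabla_1(f^*+v_0)\ge s/2$, so $E(f^*+v_0)\le Cm/\ell^2$. For $C_1$ large, w.h.p.

$$\Phi(v)\ge\Phi(v_0)\ge cm\ell^{-1/2}-C\lambda m\ell^{-2}-1\ge cm\Lambda^{-1/3}.$$

If $\lambda\ge L^{11}$, then (4.3) with $\theta=L^7\lambda^{-2/3}$, together with (4.7), gives

$$\Phi(v)\le C\lambda^{-1/3}\big(L^{13/2}\mathrm{TV}(v)+m/L\big).$$

Otherwise Lemma 2.1 with $\theta=1$ gives $\Phi(v)\le CL^3\mathrm{TV}(v)+CL^6$. In both cases $\mathrm{TV}(v)\ge cmL^{-7}$, and (4.6) transfers this bound to $h$.

Finally, if $\lambda>mL^{-16}$, then $\|f-f^*\|\ge cmL^{-12}$ and $\|v\|\le CL^3\sqrt m$. Since $f-f^*$ has mean zero, the claim follows from the discrete Sobolev inequality $\|h-\bar h\|\le C\,\mathrm{TV}(h)$, where $\bar h$ is the mean of $h$. □

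### 4.4. Optimality of the hybrid rate

The next theorem shows that other weights cannot improve the exponent $9/8$. Its scenes have bounded $C^3$ norms on their pieces, so Theorem 3.1 applies to them with uniform constants.

**Theorem 4.3.** *In Case I, let $\lambda,\mu\ge0$ be any deterministic weights. If $\lambda\le m^{1/4}$, let $F$ be the square wave. Otherwise let $F=k^{-3}\sin(2\pi ky_1)$ with $k=\lceil m^{3/16}\rceil$. Then w.h.p.*

$$\|u-f\|^2/m^2\ge cm^{-9/8}.$$

*Proof.* Recall that $n=m$. For the sine, partial summation gives $f=\nabla^Tp$ with $|p|\le m^{1/4}/2$. The Haar expansion gives $\xi-\bar\xi=\nabla^T\sum\xi_\chi p_\chi$, and w.h.p. this field is $O(L)$ everywhere. Hence $\langle g-\bar g,v\rangle\le\lambda\mathrm{TV}(v)$ for all $v$. Replacing $u$ by its mean therefore cannot increase the objective in (1.1). So $u$ is constant, and $\|h\|^2\ge\|f\|^2\ge cm^{7/8}$.

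Now take the square wave. Let $z=(z_1,0)$, where $z_1=1$ for $|x_1|\le n/8$, $z_1=-1$ for $|x_1|\ge3n/8$, and $z_1$ is linear between. Then $E(f)=0$ and $\|\nabla^Tz\|\le C$. Also $Wf$ has $O(n)$ nonzero entries, so

$$R(u)-R(f)\ge\lambda E(u)-C(\lambda+\mu\sqrt n)\|h\|.$$

Call $\lambda$ *small* if $\lambda\le n^{1/50}$, and *large* otherwise. Put $\ell=n^{1/25}$ or $\ell=C_1\sqrt\lambda$ respectively, with $C_1$ a large constant. In both cases $n/\ell\ge cn^{7/8}$.

By (2.2), the quantity $\Xi=\langle\xi,h\rangle-\|h\|^2-R(u)+R(f)$ is nonnegative. For large $\lambda$, (4.4) with $f^*=f$ gives w.h.p.

$$\Xi+\tfrac\lambda2E(u)\le CL^6n\lambda^{-1/3}+C(\lambda+\mu\sqrt n)\|h\|. \tag{4.8}$$

*Step 1: $\mu\le c_1\ell^{-1/2}$, with $c_1$ a small constant.* Apply Lemma 4.2 with $\mathcal R=R$, $f^*=f$ and $\varepsilon=0$. Take the span of $K\asymp n/\ell$ disjoint tents of length $\ell$ on the line $x_1=0$.

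Suppose that $\|h\|\le c_0\sqrt K$. Obtain $d$ from $\zeta$ by deleting every tent within distance two of a pixel where $|h|>1/8$. At most $Cc_0^2K$ tents are deleted. W.h.p. the orthonormal coefficients of $\zeta$ are $O(\sqrt L)$ and their fourth powers sum to at most $4K$. Hence $|d|\le C\sqrt{L/\ell}$, and Cauchy–Schwarz gives $\|d-\zeta\|\le\sqrt K/2$ for $c_0$ small.

We have $1/2\le\nabla_1f\le1$ at $x_1=-1,0$. Thus $1/4\le|\nabla u|\le C$ wherever $\nabla d\ne0$. Over these pixels, $\sum(\nabla_2u)^2\le C\min(\|h\|^2,E(u))$. Also $\|\nabla_2d\|^2\le CK/\ell^2$, and (2.1) gives $\|Wd\|_1\le C\|d\|_1\le C\sqrt{nK}$. By (4.5),

$$\Delta\le\frac{C\lambda K}{\ell^2}+\frac{CL\lambda}\ell\min\big(\|h\|^2,E(u)\big)+C\mu\sqrt{nK}.$$

The first and last terms are each at most $K/8$ for suitable $C_1,c_1$. The middle term is $o(K)$. For small $\lambda$ this follows from $L\lambda/\ell\to0$, and for large $\lambda$ it follows because (4.8) gives $\lambda E(u)=o(n/L)$. Lemma 4.2 now gives $\|h\|^2\ge cn/\ell$.

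*Step 2: $\mu>c_1\ell^{-1/2}$.* Let $\tilde f$ be the square wave blurred over $r$ pixels instead of one, where $r$ is a large power of two. Put $d=\tilde f-f$, and note that $\mathrm{TV}(\tilde f)=\mathrm{TV}(f)$.

Summing (4.1) over the widths $4,8,\dots,r$ and using (2.1) gives

$$\sum_{w_i\le r}|c_i|\ge cn\log r-Cn.$$

At scale $w\le r$, the image $\tilde f$ has $O(nr/w^2)$ nonzero coefficients, each of size $O(w^3/r^2)$. Their moduli sum to $O(n)$ over these scales. By (2.1), $\sum_{w_i>r}|(Wd)_i|\le Cn$. None of these constants depends on $r$, so we can fix $r$ such that

$$R(\tilde f)\le R(f)-\mu n.$$

Now $\|d\|\le C\sqrt n$, and w.h.p. $|\langle\xi,d\rangle|\le\sqrt{nL}=o(\mu n)$. Both $\nabla d$ and $Wd$ have $O(n)$ nonzero entries. By (2.2),

$$\langle\xi-h,d\rangle\le R(u+d)-R(u)\le-\mu n+C(\lambda+\mu)\sqrt n\,\|h\|.$$

Therefore, whatever the value of $\lambda$,

$$\|h\|\ge\frac{c\mu\sqrt n}{1+\lambda+\mu}. \tag{4.9}$$

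For small $\lambda$ this gives $\|h\|^2\ge cn^{23/25}$, which suffices.

For large $\lambda$, the subgradient inequality between $u$ and $\tilde f$ gives

$$\mu n\le R(f)-R(\tilde f)\le\Xi+\langle h-\xi,d\rangle.$$

Since $L^6\lambda^{-1/3}=o(\mu)$ and $\lambda\le\sqrt n$, inequality (4.8) yields $\mu n\le C(1+\mu)\sqrt n\,\|h\|$. Hence $\|h\|^2\ge cn/\ell$. □

In particular, equal weights give no polynomial gain over the wavelet rate on the square wave in Case I. If $\lambda=\mu\ge1/8$, then (4.9) gives $\|h\|^2\ge cm$. If $\lambda=\mu<1/8$, then $\|\xi-h\|\le(\sqrt8\lambda+\mu)n<n/2$, so w.h.p. $\|h\|\ge n/3$.

## 5. Conclusion

For piecewise $C^3$ scenes in Cases I and II, the hybrid proximity operator has a worst-case mean square error polynomially smaller than that of either penalty alone. It also recovers the gradient in $L_1$ at a polynomial rate, which neither penalty alone does in the worst case. In this sense it removes staircasing and ringing together. In Case I, the best worst-case exponents of the mean square error are $1$ for wavelets, $12/11$ for TV and $9/8$ for their sum.

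The results are asymptotic, and the logarithmic factors have not been optimised. We have not shown that the gradient exponents or the hybrid exponents in Case II are sharp. Oblique edges that are sharp at the pixel scale, and undersampled data, are not covered.

## References

[1] M. Burger and S. Osher, *Convergence rates of convex variational regularization*, Inverse Problems **20**, 1411–1421 (2004).

[2] C. Caillaud and A. Chambolle, *Error estimates for finite differences approximations of the total variation*, IMA J. Numer. Anal. **43**, 692–736 (2023).

[3] S. Chatterjee and S. Goswami, *New risk bounds for 2D total variation denoising*, arXiv:1902.01215 (2019).

[4] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[5] M. del Álamo, H. Li and A. Munk, *Frame-constrained total variation regularization for white noise regression*, Ann. Statist. **49**, 1318–1346 (2021).

[6] B. Dembin, D. Elboim, D. Hadas and R. Peled, *Minimal surfaces in random environment*, arXiv:2401.06768 (2024).

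[7] D. Donoho and I. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika **81**, 425–455 (1994).

[8] S. Durand and J. Froment, *Reconstruction of wavelet coefficients using total variation minimization*, SIAM J. Sci. Comput. **24**, 1754–1767 (2003).

[9] Y.-W. Fang, X.-M. Huo and Y.-W. Wen, *An algorithm for the proximity operator in hybrid TV-wavelet regularization, with application to MR image reconstruction*, East Asian J. Appl. Math. **4**, 21–34 (2014).

[10] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, arXiv:1603.09388 (2016).

[11] M. Lustig, D. Donoho and J.M. Pauly, *Sparse MRI: The application of compressed sensing for rapid MR imaging*, Magn. Reson. Med. **58**, 1182–1195 (2007).

[12] D. Needell and R. Ward, *Stable image reconstruction using total variation minimization*, SIAM J. Imaging Sci. **6**, 1035–1058 (2013).

[13] M. Nikolova, *Local strong homogeneity of a regularized estimator*, SIAM J. Appl. Math. **61**, 633–658 (2000).

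[14] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi, *Simultaneously structured models with application to sparse and low-rank matrices*, IEEE Trans. Inform. Theory **61**, 2886–2908 (2015).

[15] O. Rioul, *Simple regularity criteria for subdivision schemes*, SIAM J. Math. Anal. **23**, 1544–1576 (1992).

[16] V. Sadhanala, Y.-X. Wang and R. Tibshirani, *Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers*, arXiv:1605.08400 (2016).

[17] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270 (2026).
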